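# Bayes walks in its sleep

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing Past Posteriors is a sequential prediction algorithm that weighs its models by a mixture of all its earlier posteriors. Koolen, Adamskiy and Warmuth proved that, for every mixing scheme, it coincides with a Bayesian predictor on specialists that wake and sleep. Their proof runs two inductions inside a self-referential joint distribution of specialists and outcomes.

We prove the same theorem by a short calculation with the prior. The prior is the law of a random walk that runs backwards in time, and the Mixing Past Posteriors update is the average over one step of this walk. The auxiliary independence result of the original proof is no longer needed. The same calculation covers Markov chain priors, and keeping a single path of the walk gives the regret bounds.

## 1 Introduction

A forecaster must predict outcomes $y_1, y_2, \ldots$ from a finite alphabet, one at a time. In round $t$ each of the models $m = 1, \ldots, M$ offers a prediction $P(y_t|y_{<t}, m)$, and the forecaster combines these into its own prediction $\mathrm{Pred}_t(y_t)$. Its *regret* against a comparator sequence of models $\hat m_1, \ldots, \hat m_T$ is the excess log loss

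$$\mathcal R := \sum_{t=1}^T \ln \frac{P(y_t|y_{<t}, \hat m_t)}{\mathrm{Pred}_t(y_t)}.$$

Fixed Share [HW98] keeps the regret small when the comparator switches rarely. Freund asked for an efficient algorithm that also profits when the comparator is *sparse*, meaning that it keeps returning to the same few models. Bousquet and Warmuth [BW02] answered with Mixing Past Posteriors (MPP). Ten years later Koolen, Adamskiy and Warmuth showed that MPP is Bayesian. Their main theorem [KAW12, Theorem 2] says that it makes exactly the predictions of Bayes on *partition specialists*, which are copies of the models that sleep through some of the rounds. This is the theorem we reprove.

The original proof is the only one we know for arbitrary mixing schemes. Later equivalence proofs concern Markov chain priors. Mourtada and Maillard [MM17] extend these priors to growing sets of models, and Herbster, Pasteris and Tse [HPT20] extend them to several tasks. Robinson and Herbster [RH21] show that a stationary Markov prior corresponds to a geometrically decaying mixing scheme.

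In what sense is the new proof simpler? The argument in [KAW12] treats the outcomes as random. It starts from a conditional independence property of the Bayesian joint distribution. A first induction shows that being awake in round $t$ is independent of $y_{\le t}$. A second induction expands the posterior into terms made of six conditional probabilities each, and simplifies them using both independence statements. We hold the outcomes fixed and sample the prior by linking each time to an independently chosen earlier time. The weight of a model is then an expected product of constants along a path of links, and averaging over the first link gives the MPP update. Neither independence statement about the outcomes is used, and there is nothing to cancel.

The ingredients have precedents. Splitting on the previous wake time is shared with the original proof, and [KAW12, Theorem 5] writes specialist weights as products of likelihood ratios to analyse a multitask algorithm. Products of mixing coefficients along chains of predecessors occur in the loss bound of [BW02], and Koolen and van Erven [KvE10] read them as a possibly defective distribution on partitions. Independent links are also the device behind the distance dependent Chinese restaurant process [BF11]. Our contribution is the resulting direct proof of the equivalence.

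## 2 Bayes and specialists

This section contains definitions only. A *specialist* [FSSW97] is a model that may abstain. Let $W_t$ be the set of specialists that are *awake* in round $t$, that is, those that issue a prediction. Starting from a prior $\mathcal P(i)$ on specialists $i$, Bayes predicts with the posterior average over the awake ones:

$$\mathcal P(y_t|y_{<t}) := \sum_{i \in W_t} \mathcal P(y_t|y_{<t}, i)\, \mathcal P(i|y_{<t}, W_t). \tag{1}$$

Following [CV09], each sleeping specialist is credited with the prediction (1). Bayes' rule then reads

$$\mathcal P(i|y_{\le t}) = \mathcal P(i|y_{<t}) \cdot \begin{cases} \mathcal P(y_t|y_{<t}, i)\,/\,\mathcal P(y_t|y_{<t}) & \text{if } i \in W_t,\\ 1 & \text{if } i \notin W_t. \end{cases} \tag{2}$$

As usual, a predictor is defined until it observes an outcome to which it gave probability zero. We compare predictors round by round, so this happens to both at once and needs no separate treatment.

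## 3 Sparse partition learning by walking backwards

We recall the specialists of [KAW12] and prove the equivalence with MPP. We then read off a regret bound and apply the same argument to Markov chain priors.

**Construction** A *circadian* $\chi \subseteq \{1, 2, \ldots\}$ is a set of wake times. The *partition specialist* $(\chi, m)$ predicts like model $m$ in the rounds $t \in \chi$ and sleeps in the others, so $W_t = \{(\chi, m) \mid t \in \chi\}$. Its prior weight is $\mathcal P(\chi)/M$. By (1), Bayes averages the models with weights $\mathcal P(m|y_{<t}, W_t)$. By (2), a specialist's weight picks up one factor for each round in which it is awake:

$$\mathcal P(\chi, m|y_{<t}) = \frac{\mathcal P(\chi)}{M} \prod_{s \in \chi,\ s<t} r_s(m), \qquad \text{where} \quad r_s(m) := \frac{P(y_s|y_{<s}, m)}{\mathcal P(y_s|y_{<s})}. \tag{3}$$

### 3.1 A backward walk equivalent to Mixing Past Posteriors

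A *mixing scheme* specifies, for each $t \ge 1$, a distribution $\gamma_t$ on $\{0, \ldots, t-1\}$. MPP predicts with $\mathrm{Pred}_t(y_t) := \sum_m P(y_t|y_{<t}, m)\, v_t(m)$, where the probability vectors $v_t$ and $\tilde v_t$ are given by

$$v_t(m) := \sum_{q=0}^{t-1} \gamma_t(q)\, \tilde v_{q+1}(m), \qquad \tilde v_1(m) := \frac1M, \qquad \tilde v_{t+1}(m) := \frac{P(y_t|y_{<t}, m)}{\mathrm{Pred}_t(y_t)}\, v_t(m). \tag{4}$$

The circadian prior that [KAW12] associates with the scheme lives on finite nonempty sets. With $s_0 := 0$, it is

$$\mathcal P\big(\{s_1 < \cdots < s_J\}\big) := \frac{1}{s_J(s_J+1)} \prod_{j=1}^J \gamma_{s_j}(s_{j-1}). \tag{5}$$

**Theorem 1** ([KAW12, Theorem 2]). *For every mixing scheme, Bayes with prior (5) and MPP use the same model weights: $\mathcal P(m|y_{<t}, W_t) = v_t(m)$. Hence for all $t$ and all outcomes $y_{\le t}$,*

$$\mathcal P(y_t|y_{<t}) = \mathrm{Pred}_t(y_t).$$

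*Proof.* Draw independently a start $L \ge 1$ with $\Pr(L = \ell) = \frac{1}{\ell(\ell+1)}$ and, for every $s \ge 1$, a *link* $\pi_s \sim \gamma_s$. Let $A_t$ be the set of positive times on the walk $t \to \pi_t \to \pi_{\pi_t} \to \cdots \to 0$. Factor by factor, (5) is the law of $A_L$. Fix the outcomes, so that the ratios $r_s(m)$ are constants, and put

$$X_t(m) := \frac1M \prod_{s \in A_t,\ s<t} r_s(m), \qquad u_t(m) := \mathbb E\, X_t(m).$$

Whether the walk from $L$ visits $t$ depends only on $L, \pi_{t+1}, \pi_{t+2}, \ldots$ If it does, it continues along $A_t$, which depends only on $\pi_1, \ldots, \pi_t$. Summing (3) over $\chi \ni t$ therefore gives

$$\mathcal P(W_t, m|y_{<t}) = \mathbb E\big[\mathbf 1\{t \in A_L\}\, X_t(m)\big] = \mathcal P(W_t)\, u_t(m). \tag{6}$$

If $\pi_t = 0$ then $X_t(m) = 1/M$. If $\pi_t = q \ge 1$ then $X_t(m) = r_q(m) X_q(m)$, and $X_q(m)$ is independent of $\pi_t$. Averaging over $\pi_t$ gives

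$$u_t(m) = \frac{\gamma_t(0)}{M} + \sum_{q=1}^{t-1} \gamma_t(q)\, r_q(m)\, u_q(m). \tag{7}$$

This is the MPP recursion. Indeed, suppose that in all rounds $1 \le q < t$ we have $u_q = v_q$ and the two predictions agree. Then $r_q(m) u_q(m) = \tilde v_{q+1}(m)$, so $u_t = v_t$ by (7) and (4). Since $v_t$ sums to one and $\mathcal P(W_t) \ge \Pr(L = t) > 0$, normalising (6) over $m$ gives $\mathcal P(m|y_{<t}, W_t) = v_t(m)$. So the predictions agree in round $t$ as well. □

The other Bayesian readings given in [KAW12] follow at once. Multiplying (6) by $r_t(m)$ gives $\mathcal P(W_t, m|y_{\le t}) = \mathcal P(W_t)\, \tilde v_{t+1}(m)$. Normalising shows that $\tilde v_{t+1}(m) = \mathcal P(m|y_{\le t}, W_t)$. Summing over $m$ shows that $W_t$ is independent of $y_{\le t}$, which is the statement that needed its own induction in the original proof. Finally, given $W_t$ the previous wake time is $\pi_t$, so its conditional law is $\gamma_t$.

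The walk also explains why MPP predicts well: an expectation over paths is at least the contribution of any one path. This gives the following form of [BW02, Theorem 7], stated in [KvE10, Corollary 1].

**Corollary 2.** *Let the comparator $\hat m_1, \ldots, \hat m_T$ use $n$ distinct models. Let $p(t)$ be the last round before $t$ in which it uses $\hat m_t$, or $0$ if there is none. The regret of MPP satisfies*

$$\mathcal R \le n \ln M - \sum_{t=1}^T \ln \gamma_t(p(t)).$$

*Proof.* Take one of the $n$ models $m$. Let $C := \{t \le T \mid \hat m_t = m\}$ and $e := \max C$. Keeping only the event $A_e = C$ in the expectation, we get

$$1 \ \ge\ \tilde v_{e+1}(m) \ =\ r_e(m)\, \mathbb E\, X_e(m) \ \ge\ \frac1M \prod_{t \in C} \gamma_t(p(t))\, r_t(m).$$

Take logarithms, sum over the $n$ models, and use $\mathcal R = \sum_t \ln r_t(\hat m_t)$. □

### 3.2 Markov chain circadian priors

The second prior studied in [KAW12] generates the circadian by a Markov chain on the states $\mathsf w$ (awake) and $\mathsf s$ (asleep). Only the first $t$ states matter in round $t$, so all sums over circadians may be taken to be finite. Read backwards, such a prior is again a walk.

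**Theorem 3.** *Consider any Markov chain prior, possibly time-inhomogeneous, with $\mathcal P(W_t) > 0$ for all $t$. Let $\gamma_t$ be the prior law, given $W_t$, of the last wake time before $t$ (taken to be $0$ if there is none). Then Bayes makes the same predictions as MPP with mixing scheme $\gamma_1, \gamma_2, \ldots$*

*Proof.* Put $u_t(m) := \frac1M \mathbb E\big[\prod_{s \in \chi,\, s<t} r_s(m) \,\big|\, t \in \chi\big]$, with $\chi$ drawn from the prior. By (3) we have $\mathcal P(W_t, m|y_{<t}) = \mathcal P(W_t)\, u_t(m)$, as in (6). Given that the chain is awake at time $q$, its states before and after $q$ are independent. Splitting on the last wake time before $t$ therefore gives (7). The last paragraph of the proof of Theorem 1 uses only these two identities and $\mathcal P(W_t) > 0$. □

Now let the chain fall asleep with probability $\alpha$ and wake with probability $\beta$. Suppose that it starts awake with probability $\theta > 0$, where $\theta\alpha = (1-\theta)\beta$. This is the detailed balance condition, so the chain has the same transition probabilities when run backwards. Hence $\gamma_1(0) = 1$, and for $t \ge 2$

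$$\gamma_t(q) = \begin{cases} 1-\alpha & \text{if } q = t-1,\\ \alpha\beta(1-\beta)^{t-q-2} & \text{if } 1 \le q \le t-2,\\ \alpha(1-\beta)^{t-2} & \text{if } q = 0. \end{cases} \tag{8}$$

This recovers the correspondence with geometric mixing found in [RH21]. The predictor needs $\mathcal O(M)$ time per round and $\mathcal O(M)$ space, because with $z_1 := \tilde v_1$ the update (4) becomes

$$v_{t+1} = (1-\alpha)\, \tilde v_{t+1} + \alpha z_t, \qquad z_{t+1} := (1-\beta)\, z_t + \beta\, \tilde v_{t+1}.$$

It remains to bound its regret. We write $\mathcal H(x) := -x \ln x - (1-x)\ln(1-x)$, with the conventions $0 \ln 0 = 0$ and $0^0 = 1$.

**Theorem 4.** *Let $T \ge 2$ and $2 \le N \le M$. Suppose that the comparator has $B$ segments and uses $n \le N$ distinct models. With $\theta = \frac1N$, $\alpha = \frac{B-1}{T-1}$ and $\beta = \frac{\alpha}{N-1}$, Bayes has regret*

$$\mathcal R \le N \ln\frac MN + N \mathcal H\Big(\frac1N\Big) + (T-1)\mathcal H(\alpha) + (N-1)(T-1)\mathcal H(\beta) + (n-1)\ln\alpha.$$

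*Proof.* The tuning satisfies detailed balance, so by Theorem 3 we may apply Corollary 2 to the scheme (8). We count the factors of $\prod_t \gamma_t(p(t))$. Each of the $T-B$ rounds that continue a segment contributes $1-\alpha$. Each of the $B-1$ switches contributes $\alpha$, and the $B-n$ switches back to an earlier model also contribute $\beta$. Each factor $1-\beta$ belongs to a different combination of one of the $n$ models with two consecutive rounds in which that model is unused. There are at most $(N-1)(T-1) - (B-1)$ such combinations. Thus

$$\prod_{t=1}^T \gamma_t(p(t)) \ \ge\ (1-\alpha)^{T-B}\, \alpha^{B-1}\, \beta^{B-n}\, (1-\beta)^{(N-1)(T-1)-(B-1)},$$

and Corollary 2 gives

$$\mathcal R \le \ln M + (n-1)\ln\frac{M}{N-1} + (T-1)\mathcal H(\alpha) + (N-1)(T-1)\mathcal H(\beta) + (n-1)\ln\alpha.$$

The first two terms sum to at most $\ln M + (N-1)\ln\frac{M}{N-1} = N\ln\frac MN + N\mathcal H(\frac1N)$. □

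The last term of the bound is nonpositive, and dropping it leaves [KAW12, Theorem 4]. The saving arises because no factor $\beta$ is paid when a model is first used. That this cost can be avoided was discovered by Robinson and Herbster [RH21].

## 4 Discussion

The equivalence of MPP and Bayes rests on two facts about a backward walk. How it reached time $t$ is independent of where it goes next, which gives (6). Its next step has law $\gamma_t$, which gives (7). The self-reference in the specialist model causes no difficulty, because for fixed outcomes the earlier predictions enter only through the constants $r_s(m)$.

The proof also shows which choices are immaterial. The factor $1/(s_J(s_J+1))$ in (5) may be replaced by any law for $L$ under which every round has a positive chance of being visited. The uniform prior on models may be replaced by any initial vector $\tilde v_1$.

We have not revisited the multitask results of [KAW12], which do not depend on Theorem 1. Nor does our argument close the gap to the information-theoretic ideal regret: in Theorem 4 the time of each return to an earlier model is still paid for twice, once through $\alpha$ and once through $\beta$.

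## References

[BF11] David M. Blei and Peter I. Frazier. Distance dependent Chinese restaurant processes. *Journal of Machine Learning Research*, 12:2461–2488, 2011.

[BW02] Olivier Bousquet and Manfred K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

[CV09] Alexey Chernov and Vladimir Vovk. Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*, pages 8–22, 2009.

[FSSW97] Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *Proc. 29th ACM Symposium on Theory of Computing*, pages 334–343, 1997.

[HPT20] Mark Herbster, Stephen Pasteris, and Lisa Tse. Online multitask learning with long-term memory. arXiv:2008.07055, 2020.

[HW98] Mark Herbster and Manfred K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

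[KAW12] Wouter M. Koolen, Dmitry Adamskiy, and Manfred K. Warmuth. Putting Bayes to sleep. In *Advances in Neural Information Processing Systems 25*, pages 135–143, 2012.

[KvE10] Wouter M. Koolen and Tim van Erven. Freezing and sleeping: Tracking experts that learn by evolving past posteriors. arXiv:1008.4654, 2010.

[MM17] Jaouad Mourtada and Odalric-Ambrym Maillard. Efficient tracking of a growing number of experts. In *Algorithmic Learning Theory*, 2017. arXiv:1708.09811.

[RH21] James Robinson and Mark Herbster. Improved regret bounds for tracking experts with memory. arXiv:2106.13021, 2021.
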